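# On the number of kernel evaluations needed to recover the Radon–Nikodym derivative in the weak kernel metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $\beta=dq/dp$ from $N$ observations of $p$ and $M$ observations of $q$, in the weak kernel metric that Myleiko and Solodky use for derivatives outside the RKHS. The kernel is bounded, $\beta$ obeys a power source condition of order $s\in(0,\frac12]$, and the effective dimension is $O(\alpha^{-b})$ with $b\in(0,1]$. A method may read $Q$ entries of the Gram matrix adaptively and must return a linear combination of kernel sections at the sample points. At a fixed confidence level, we show that the best worst-case error over all such kernels and measures has the order
$$N^{-1/2}+M^{-1/2}+Q^{-1/(2\theta)},\qquad \theta=\frac{\max\{1+2s,\ 1+b,\ 2s+2b\}}{1+2s}.$$
The bounds agree up to constants unless $b=\min\{\frac12,2s\}$, where they differ by at most a logarithm of $Q$. For $N=M=n$, the accuracy $n^{-1/2}$ is therefore always attainable with subquadratically many evaluations, and $\theta$ is the smallest possible exponent.

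## 1. Introduction

This note asks how far the accuracy and the cost of kernel methods for the Radon–Nikodym derivative can be improved when the derivative has low smoothness. Regularized kernel estimators of $\beta=dq/dp$ were analysed in [2, 3], and recent work treats unbounded ratios [4] and covariate shift [5]. Myleiko and Solodky [1] combined Tikhonov regularization with Nyström subsampling. For $\beta$ outside the RKHS they bounded the error in $L_{2,p}$ and in the weaker metric
$$\|J_p^*(\beta-J_p\tilde\beta)\|_{\mathcal H_K}=\sup_{\|h\|_{\mathcal H_K}\le1}\Big|\int h\,dq-\int h\tilde\beta\,dp\Big|.$$
This is the largest bias caused by using $\tilde\beta$ as an importance weight. With $N=M=n$ and a source condition on the kernel sections, their rate in this metric is $n^{-(1+2s)/(2(1+2s+b))}$, in the notation of Section 2. They also give conditions for subquadratic cost, but no lower bounds.

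We determine the limits of both accuracy and cost, measuring cost in kernel evaluations. The optimal accuracy is $n^{-1/2}$, and it needs no condition on the kernel sections. The number of evaluations needed to reach it has the exponent
$$
\theta=\begin{cases}1,& b\le\min\{\frac12,2s\},\\[2pt] \dfrac{1+b}{1+2s},& 2s<b<1-2s,\\[6pt] \dfrac{2s+2b}{1+2s},&\text{otherwise.}\end{cases}\tag{1.1}
$$
In the first regime the cost is that of reading the data, and in the last it is that of resolving the fine structure of $\beta$. The middle regime has a different cause. Its lower bound uses two problems whose derivatives differ only by a constant factor, so the difficulty lies in normalizing a function whose shape is known.

The closest lower bounds I know of are those of Cesa-Bianchi, Mansour and Shamir [7] and of Fernández, Woodruff and Yasuda [8]. They concern the objective value or the coefficient vector of an empirical kernel problem. We use their query model and their idea of hiding block labels. Kernel mean matching [6] attains $n^{-1/2}$ for an empirical version of the above metric and bounded $\beta$, but gives weights only at the sample points. To my knowledge, the trade-off between population error and evaluations has not been determined before.

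The matching method draws on several known ideas:

- leverage score sampling over a sequence of scales [13, 14] and spectral sparsification [15];
- multilevel Monte Carlo [9] with random truncation [10];
- increasing the regularization step by step to make a gradient small [11, 12].

Here the truncation depth of each observation is chosen from the approximations to $\beta$ already computed. This allows $\beta$ to be unbounded.

Section 2 describes the classes and the admissible methods, and Section 3 collects auxiliary statements. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives the consequences for computational cost. The auxiliary statements are proved in the Appendix.

## 2. Problem setting

Let $p,q$ be probability measures on a subset $\mathbf X$ of a Euclidean space, with $dq=\beta\,dp$. We have independent i.i.d. samples $\mathbf X_p$ and $\mathbf X_q$ of sizes $N$ and $M$.

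### 2.1. Reproducing kernel Hilbert space

Let $K$ be a continuous positive semidefinite kernel with $K(x,x)\le1$, and put $K_x=K(\cdot,x)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to its RKHS $\mathcal H_K$, and $\|\cdot\|_p$ is the norm of $L_{2,p}$. For the embedding $J_p:\mathcal H_K\to L_{2,p}$, set
$$T=J_p^*J_p,\qquad g=J_p^*\beta=\int K_x\,dq(x).$$
The error of $f\in\mathcal H_K$ is
$$\operatorname{err}(f)=\|J_p^*(\beta-J_pf)\|=\|g-Tf\|.$$

### 2.2. Source condition and effective dimension

Fix $s\in(0,\frac12]$, $b\in(0,1]$ and $\varkappa\ge3$. The class $\mathcal M$ consists of all triples $(K,p,q)$, on any $\mathbf X$, such that
$$\beta=(J_pJ_p^*)^s\mu,\quad\|\mu\|_p\le\varkappa,\qquad \mathcal N(\alpha):=\operatorname{tr}\,T(\alpha I+T)^{-1}\le\varkappa\alpha^{-b}\quad(0<\alpha\le1).$$
For $b=1$ the last condition always holds.

Corollary 5.3 of [1] uses the same condition on $\beta$, together with
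$$K_x=T^r\mu_x,\qquad\sup_x\|\mu_x\|\le\overline\varkappa.\tag{2.1}$$
For $r<\frac12$, condition (2.1) implies $\mathcal N(\alpha)=O(\alpha^{-b})$ with $b=1-2r$ [1, Lemma 3.2]. Our upper bound does not use (2.1), while the examples in our lower bound satisfy it.

### 2.3. Methods with a budget of kernel evaluations

Let $z_1,\dots,z_{N+M}$ list first $\mathbf X_p$ and then $\mathbf X_q$. A *method with budget* $Q\ge1$ is a possibly randomized procedure that knows $N$, $M$ and the parameters of the class. It learns about the data only by asking for at most $Q$ values $K(z_k,z_{k'})$, where each request may depend on earlier answers. It returns the coefficients of
$$\tilde\beta=\sum_{k=1}^{N+M}c_kK_{z_k}.$$
All coefficients may be nonzero, including those of points that were never queried. The estimators of [1, 2] have this form.

For $0<\delta\le\frac13$, let $e_\delta(N,M,Q)$ be the infimum of all $\varepsilon$ such that some method with budget $Q$ satisfies
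$$\mathbb P\{\operatorname{err}(\tilde\beta)\le\varepsilon\}\ge1-\delta\quad\text{for every }(K,p,q)\in\mathcal M.$$
The letters $C,c$ denote positive constants depending only on $s,b,\varkappa,\delta$. A sample point is *fresh* if it has not been used before.

## 3. Auxiliary statements

For $j\ge0$ put
$$\alpha_j=2^{-j},\qquad\tau_j=\alpha_j^{1-b},\qquad\|f\|_j^2=\|f\|_p^2+\alpha_j\|f\|^2.$$

**Lemma 3.1.** For every $L\ge0$ there is a procedure that uses at most $C(L+1)\alpha_L^{-1}$ points of $\mathbf X_p$ and at most $C(L+1)^2(\alpha_L^{-1}+\alpha_L^{-2b})$ evaluations, and has the following property on $\mathcal M$. With probability at least $1-\delta/4$ it returns sets of sample points $Z_0\subset\dots\subset Z_L$ with $|Z_j|\le C\alpha_j^{-b}$, the Gram matrix of $Z_L$, and operators $T_j=\sum_{z\in Z_j}w_{j,z}K_z\otimes K_z$ with $w_{j,z}\ge0$, such that
$$|\langle(T_j-T)f,h\rangle|\le\tfrac14\|f\|_j\|h\|_j,\qquad f,h\in\mathcal H_K,\quad 0\le j\le L.\tag{3.1}$$

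Let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{K_z:z\in Z_j\}$, and let $P_{-1}=0$. Define
$$|u|_j=\sup\{\langle u,h\rangle:\ h\in V_j,\ \|h\|_j\le1\},\qquad E_j(f)^2=\|\beta-f\|_p^2+\alpha_j\|f\|^2.$$
Note that $|u|_j=|P_ju|_j\le\alpha_j^{-1/2}\|u\|$.

**Lemma 3.2.** If $(K,p,q)\in\mathcal M$ and (3.1) holds, then:

(a) $\|J_p(I-P_j)\|\le\sqrt{\alpha_j}$. The function $r_j(x)=\|(I-P_j)K_x\|^2$ satisfies $r_j\le1$ and $\int r_j\,dp\le2\varkappa\tau_j$.

(b) For $u\in V_j$, the element $h=(\alpha_jI+T_j)^{-1}u$ lies in $V_j$, and
$$\|h\|_j\le\tfrac43|u|_j,\qquad|u-(\alpha_jI+T)h|_j\le\tfrac13|u|_j.$$

(c) For $v\in V_j$ we have $\|v-P_{j-1}v\|\le\sqrt{3\alpha_j}\,|v|_j$. If $j\ge1$, then also $|P_{j-1}v|_{j-1}\le|v|_j$.

(d) For $f\in V_j$,
$$|g-(\alpha_jI+T)f|_j\le E_j(f)\le3\varkappa\alpha_j^s+|g-(\alpha_jI+T)f|_j.$$

The next statement is a form of the coupled-sum estimator of [10].

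**Lemma 3.3.** Let $Y_0,\dots,Y_j\in\mathcal H_K$ and $t_0,\dots,t_{j-1}>0$. Put $\pi_k=\min\{1,t_0,\dots,t_{k-1}\}$, let $U$ be uniform on $[0,1]$, and set
$$\hat Y=Y_0+\sum_{k=1}^j\frac{\mathbf 1\{U\le\pi_k\}}{\pi_k}(Y_k-Y_{k-1}).$$
Then $\mathbb E\hat Y=Y_j$ and $\mathbb E\|\hat Y-Y_j\|^2\le\sum_{k<j}\|Y_j-Y_k\|^2/t_k$.

## 4. Lower bound

**Theorem 4.1.** For every method with budget $Q$ there is a triple in $\mathcal M$ for which, with probability greater than $\frac13$,
$$\operatorname{err}(\tilde\beta)\ge c\big(N^{-1/2}+M^{-1/2}+Q^{-1/(2\theta)}\big).$$
The triple can be chosen so that $\mathbf X$ is finite, $\mathbf 1\in\mathcal H_K$, $\frac12\le\beta\le\frac32$, and (2.1) holds with $r=(1-b)/2$ and $\overline\varkappa=\sqrt5$.

*Proof.* The quantity $Q^{-1/(2\theta)}$ is the largest of
$$Q^{-\frac{1+2s}{2(1+b)}},\qquad Q^{-\frac{1+2s}{4(s+b)}},\qquad Q^{-1/2}.$$
After two preparatory steps we treat these terms in turn, the last one together with $N^{-1/2}$ and $M^{-1/2}$.

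**Step 1 (A family of problems).** For an integer $m\ge1$ put $\lambda=m^{-1/b}$ and $\mathbf X=\{1,\dots,m\}\times\{-1,1\}$. We call $i$ the *label* and $\sigma$ the *sign* of the point $x=(i,\sigma)$. Let
$$K(x,x')=\frac12+\frac{m\lambda}2\mathbf 1\{x=x'\},\qquad p(i,\sigma)=\frac{1+\sigma u_i}{2m},\qquad q(i,\sigma)=\frac{1+\sigma v_i}{2m}.$$
Since $m\lambda\le1$, we have $K(x,x)\le1$. All parameters used below satisfy
$$|u_i|\le\tfrac12,\qquad|v_i|\le\tfrac34,\qquad|\beta-1|\le\tfrac12\lambda^s.\tag{4.1}$$

The operator $\Lambda=J_pJ_p^*$ equals $\frac12\Pi+D$. Here $\Pi$ is the projection onto the constants, and $D$ is multiplication by $\frac\lambda4(1+\sigma u_i)\in[\frac\lambda8,\lambda]$. All eigenvalues of $\Lambda$ but one are thus at most $\lambda$, and
$$\mathcal N(\alpha)\le1+2m(\lambda/\alpha)^b\le3\alpha^{-b}.$$
From $\frac12\Pi\preceq\Lambda\preceq I$ we get $\|\Lambda^{-s}\mathbf 1\|_p\le\|\Lambda^{-1/2}\mathbf 1\|_p\le\sqrt2$. Also $\|\Lambda^{-s}(\beta-1)\|_p\le8^s/2\le\sqrt2$. Hence the triple belongs to $\mathcal M$.

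Operator monotonicity of $t^b$ gives $\Lambda^b\preceq(\frac12\Pi+\lambda I)^b\preceq\Pi+\lambda^bI$. Expanding in the eigenbasis, we obtain for $r=(1-b)/2$
$$\|T^{-r}K_x\|^2=\frac{\langle\Lambda^b\mathbf 1_{\{x\}},\mathbf 1_{\{x\}}\rangle_{L_{2,p}}}{p(x)^2}\le1+\frac1{m\,p(x)}\le5.$$
This is (2.1).

Write $\tilde\beta(i,\sigma)=A_i+\sigma B_i$ and $\beta(i,\sigma)=A_i^*+\sigma B_i^*$. If $i_k$ is the label of $z_k$, then
$$A_i=\frac12\sum_kc_k+\frac{m\lambda}4\sum_{k:\,i_k=i}c_k,\qquad A_i^*=1+\frac{u_i(u_i-v_i)}{1-u_i^2}.\tag{4.2}$$
In particular, $A_i$ is determined by the coefficients and the labels. The squared error is the quadratic form of $\Lambda$ at $\tilde\beta-\beta$. Since $p(x)\ge1/(4m)$,
$$\operatorname{err}(\tilde\beta)^2\ge\frac12\Big(\int\tilde\beta\,dp-1\Big)^2+\frac\lambda{16m}\sum_{i=1}^m\big[(A_i-A_i^*)^2+(B_i-B_i^*)^2\big].\tag{4.3}$$

**Step 2 (Information carried by the queries).** In both samples the labels are independent and uniform, whatever $u$ and $v$ are. Given the labels, the signs are independent. The sign of $z_k$ has mean $a_k$, equal to $u_{i_k}$ for $k\le N$ and to $v_{i_k}$ for $k>N$.

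Diagonal entries of the Gram matrix are constant and can be ignored. We answer the other queries as follows. All points start *closed*, and to *open* a point means to disclose its label and sign. At each query we disclose whether the two labels agree, and if they do, we open both points. We also open any point as soon as it has taken part in at least $m/2$ queries. The disclosed history determines all requested kernel values.

A closed point has been compared with fewer than $m/2$ others, and each time the labels differed. Condition on the history and on all other labels. The label of this point is then uniform on the values not taken by its earlier partners, because changing it within that set leaves the history unchanged. So a query involving a closed point finds equal labels with conditional probability at most $2/m$. The first rule therefore opens at most $4Q/m$ points on average, and the second opens at most $4Q/m$. Thus
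$$\mathbb E\,\#\{\text{opened points}\}\le8Q/m.\tag{4.4}$$

Let $W$ consist of the internal randomness of the method, all labels, and the opened signs in order of opening. By (4.2), every $A_i$ is a function of $W$. For two signs with means $a,a'\in[-\frac34,\frac34]$, the Kullback–Leibler divergence is at most $(a-a')^2/(1-a'^2)\le3(a-a')^2$. The chain rule gives, for the laws of $W$ under two choices of parameters,
$$\mathrm{KL}(\mathbb P_{u,v}\,\|\,\mathbb P_{u',v'})\le3\,\mathbb E_{u,v}\sum_{k\text{ opened}}(a_k-a'_k)^2.\tag{4.5}$$
By the Le Cam and Pinsker inequalities [17, Chapter 2], a test between two laws has average error probability at least $\frac12(1-\sqrt{\mathrm{KL}/2})$. This exceeds $0.4$ when $\mathrm{KL}\le0.07$.

**Step 3 (Cost of normalization).** Take $m=\lceil(200Q)^{b/(1+b)}\rceil$, so that $\lambda Q/m\le1/200$. Put $\eta=\lambda^s/4$ and $\omega=\sqrt\lambda/4$. Consider the two problems
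$$u_i=u=\pm\omega,\qquad v_i=\frac{u+\eta}{1+\eta u},\qquad\beta(i,\sigma)=\frac{1+\eta\sigma}{1+\eta u}.$$
Both satisfy (4.1), and their sign means differ by at most $3\omega$. By (4.4) and (4.5),
$$\mathrm{KL}\le216\,\omega^2Q/m<0.07.$$

Suppose that $\operatorname{err}(\tilde\beta)\le\eta\sqrt\lambda/16$, and let $\bar A,\bar B$ be the averages of the $A_i$ and the $B_i$. Then (4.3) yields
$$\bar B\ge\frac\eta{1+\eta u}-\frac\eta4\ge\frac\eta2,\qquad|\bar A+u\bar B-1|\le\frac{\sqrt2\,\eta\sqrt\lambda}{16}<\omega\bar B.$$
Hence $1-\bar A$ has the sign of $u$. But $\bar A$ is a function of $W$, so this test errs with probability above $0.4$ for one of the two problems. For that problem, with probability above $0.4$,
$$\operatorname{err}(\tilde\beta)>\lambda^{s+1/2}/64\ge c\,Q^{-\frac{1+2s}{2(1+b)}}.$$

**Step 4 (Cost of resolution).** Take $m=\lceil(200Q)^{b/(2s+2b)}\rceil$, so that $\lambda^{2s}Q/m^2\le1/200$. Put $\eta=\lambda^s/4$. For $w\in\{-1,1\}^m$ let $u_i=\frac12$ and $v_i=\frac12+\eta w_i$. Then (4.1) holds and $A_i^*=1-\frac23\eta w_i$.

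Let $w^i$ be $w$ with its $i$-th sign reversed. An opened point contributes to (4.5) for at most one $i$, so
$$\frac1m\sum_i\mathrm{KL}(\mathbb P_w\,\|\,\mathbb P_{w^i})\le\frac{12\eta^2}m\cdot\frac{8Q}m\le0.03.$$
Draw $w$ uniformly, estimate $w_i$ by the sign of $1-A_i$, and let $F$ be the fraction of wrong estimates. The testing bound and Jensen's inequality give $\mathbb EF\ge\frac12(1-\sqrt{0.015})>0.43$. As $F\le1$, it follows that $\mathbb P\{F>\frac19\}>0.35$, and this also holds for some fixed $w$. By (4.3), $\operatorname{err}(\tilde\beta)^2\ge\lambda\eta^2F/36$. On the event $F>\frac19$ we therefore have
$$\operatorname{err}(\tilde\beta)>\lambda^{s+1/2}/72\ge c\,Q^{-\frac{1+2s}{4(s+b)}}.$$

**Step 5 (Sampling error).** Take $m=1$, $n=\min\{N,M,Q\}$ and $\eta=1/(40\sqrt n)$. If $n=N$, use the two problems $(u,v)=(\frac14\pm\eta,\frac14)$. Otherwise use $(u,v)=(\frac14,\frac14\mp\eta)$. In both cases (4.1) holds, and on average at most $8n$ opened points contribute to (4.5). Thus $\mathrm{KL}\le96\eta^2n=0.06$.

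By (4.2), $A_1^*-1$ has opposite signs in the two problems and modulus at least $\eta/5$. For one of them the sign of $A_1-1$ is wrong with probability above $0.4$. On that event (4.3) gives $\operatorname{err}(\tilde\beta)\ge\eta/20$. ∎

**Remark 4.2.** Showing the sample points to the method does not help, as long as the kernel is known only through the queried entries. To see this, split each point of $\mathbf X$ into $R$ copies of equal mass with the same kernel values, and permute the positions of all copies at random. As $R\to\infty$, the sampled copies are distinct with probability tending to one, and their positions are then independent of labels and signs.

The kernel in Theorem 4.1 depends on $Q$. The theorem does not exclude faster methods for particular kernels.

## 5. Upper bound

Fix $L\ge0$ and put
$$\varepsilon=\alpha_L^{s+1/2},\qquad\gamma_k=\alpha_k^{1-2b}+\alpha_k^{2s-b},\qquad S=\sum_{k=0}^L\sqrt{\gamma_k}.$$

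**Theorem 5.1.** There is a method that uses at most $C\varepsilon^{-2}$ points of each sample and at most $C\varepsilon^{-2}S^2$ evaluations, and returns a combination $\tilde\beta$ of at most $C\alpha_L^{-b}$ kernel sections. For every triple in $\mathcal M$ it satisfies $\operatorname{err}(\tilde\beta)\le C\varepsilon$ with probability at least $1-\delta$.

The method first passes from $V_0$ to $V_L$ to approximate $\beta$ in $L_{2,p}$. It then returns from $V_L$ to $V_0$ to correct the coarse components of the residual. In the next two lemmas the output of Lemma 3.1 is fixed and has the properties stated there.

**Lemma 5.2.** Let $j\le L$, and let $f_k\in V_k$ be given with $\|\beta-f_k\|_p\le13\varkappa\alpha_k^s$ for $0\le k\le j$. From $n$ fresh points of each sample, with at most $CnS^2$ evaluations on average, one can compute $\rho\in V_j$ such that
$$\mathbb E\|\rho-P_j(g-Tf_j)\|^2\le C/n.$$

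*Proof.* Put $\omega_k=S/\sqrt{\gamma_k}$, so that $\sum_{k\le L}\omega_k^{-1}=1$ and $\sum_{k\le L}\omega_k\gamma_k=S^2$. Apply Lemma 3.3 independently at each point $x$, with
$$
\begin{aligned}
Y_k&=P_kK_x,& t_k&=\omega_k\big(\tau_k|f_k(x)|+\sqrt{\tau_k}\,\alpha_k^s\big)&&\text{for }x\in\mathbf X_q,\\
Y_k&=f_k(x)P_kK_x,& t_k&=\omega_k\big(\tau_kf_k(x)^2+\alpha_k^{2s}\big)&&\text{for }x\in\mathbf X_p.
\end{aligned}
$$
Let $\rho$ be the average of $\hat Y$ over the points from $\mathbf X_q$ minus its average over the points from $\mathbf X_p$. Then $\mathbb E\rho=P_j(g-Tf_j)$.

**Step 1 (Variance).** We use $\|\beta\|_p\le\varkappa$, $\|f_k\|_p\le14\varkappa$ and $\|r_k\|_p^2\le\int r_k\,dp\le2\varkappa\tau_k$. For the points from $\mathbf X_q$ we have $\|Y_j-Y_k\|^2\le r_k$. Since $\beta\le|f_k|+|\beta-f_k|$,
$$\int\frac{r_k}{t_k}\,dq\le\frac1{\omega_k}\Big(\frac{\int r_k\,dp}{\tau_k}+\frac{\|r_k\|_p\|\beta-f_k\|_p}{\sqrt{\tau_k}\,\alpha_k^s}\Big)\le\frac C{\omega_k}.$$
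For the points from $\mathbf X_p$ we have $\|Y_j-Y_k\|^2\le2(f_j-f_k)^2+2f_k^2r_k$, and so
$$\int\frac{\|Y_j-Y_k\|^2}{t_k}\,dp\le\frac2{\omega_k}\Big(\frac{\|f_j-f_k\|_p^2}{\alpha_k^{2s}}+\frac{\int r_k\,dp}{\tau_k}\Big)\le\frac C{\omega_k}.$$
In both cases $\mathbb E\|Y_j\|^2\le C$. Lemma 3.3 gives $\mathbb E\|\hat Y\|^2\le C$, and averaging gives the variance bound.

**Step 2 (Cost).** Say that $x$ *reaches level* $k$ if $U\le\pi_k$. This event is decided by $f_0(x),\dots,f_{k-1}(x)$ and $U$. Only when it occurs do we request the values $K(x,z)$, $z\in Z_k$. Together with the Gram matrix of $Z_L$, they determine $f_k(x)$ and $P_kK_x$.

In either sample, level $k+1$ is reached with probability at most $\mathbb Et_k\le C\omega_k(\tau_k+\alpha_k^{2s})$. For $\mathbf X_q$ this uses $\int|f_k|\,dq\le\|f_k\|_p\|\beta\|_p$. Since $\alpha_k^{-b}(\tau_k+\alpha_k^{2s})=\gamma_k$, the expected cost of one point is at most
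$$|Z_0|+C\sum_{k<j}|Z_{k+1}|\,\omega_k(\tau_k+\alpha_k^{2s})\le CS^2.\tag{5.1}$$
∎

**Lemma 5.3.** Given $u\in V_L$, one can use at most $C\alpha_L^{-1}$ fresh points of $\mathbf X_p$ and $C\alpha_L^{-1-b}$ evaluations to compute $h\in V_L$ with
$$\mathbb E\|u-Th\|\le14\sqrt{\alpha_L}\,|u|_L.$$

*Proof.* Put $u_L=u$. For $j=L,L-1,\dots,0$, let $G_j$ be the average of $K_x\otimes K_x$ over $64/\alpha_j$ fresh points, and set
$$h_j=(\alpha_jI+T_j)^{-1}u_j,\qquad v_j=u_j-\alpha_jh_j-P_jG_jh_j,\qquad u_{j-1}=P_{j-1}v_j.$$
Return $h=\sum_jh_j$. Level $j$ costs $64|Z_j|/\alpha_j$ evaluations, which gives the stated total.

Write $a_j=\sqrt{\alpha_j}\,|u_j|_j$ and $\xi_j=P_j(T-G_j)h_j$. Let $\mathbb E_j$ denote expectation over the points used in $G_j$. By Lemma 3.2(b),
$$\mathbb E_j\|\xi_j\|\le\frac{\sqrt{\alpha_j}}8\|h_j\|_p\le\frac{a_j}6.$$
Since $v_j=P_j(u_j-(\alpha_jI+T)h_j)+\xi_j$, the same lemma gives
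$$\mathbb E_j\sqrt{\alpha_j}\,|v_j|_j\le\frac{a_j}3+\frac{a_j}6=\frac{a_j}2.$$
By Lemma 3.2(c), $\mathbb E_ja_{j-1}\le a_j/\sqrt2$ for $j\ge1$.

Next, we have the decomposition
$$u_j-u_{j-1}-Th_j=(v_j-P_{j-1}v_j)+\alpha_jh_j-\xi_j-(I-P_j)Th_j.$$
By Lemma 3.2(a)–(c), the conditional expectation of its norm is at most
$$\Big(\frac{\sqrt3}2+\frac43+\frac16+\frac43\Big)a_j\le4a_j.$$
Summing over $j$ and using $u_{-1}=0$, we obtain $\mathbb E\|u-Th\|\le4a_L/(1-2^{-1/2})\le14a_L$. ∎

*Proof of Theorem 5.1.* Run the procedure of Lemma 3.1 and condition on its success. Put
$$n_j=\lceil\Gamma(L-j+1)^2\alpha_j^{-1-2s}\rceil,$$
where the constant $\Gamma$ is fixed in Step 3.

**Step 1 (From coarse to fine).** Let $f_{-1}=0$. For $j=0,\dots,L$, apply Lemma 5.2 with $n=n_j$ to the list $f_0,\dots,f_{j-1},f_{j-1}$. Call the result $\rho_j$ and set
$$f_j=f_{j-1}+(\alpha_jI+T_j)^{-1}(\rho_j-\alpha_jf_{j-1}).$$
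The call is *successful* if $\|\rho_j-P_j(g-Tf_{j-1})\|\le\alpha_j^{s+1/2}$. We claim that, as long as all calls are successful,
$$E_j(f_j)\le9\varkappa\alpha_j^s.\tag{5.2}$$

Assume this for all smaller indices. Then $E_j(f_{j-1})\le13\varkappa\alpha_j^s$, which for $j=0$ follows from $\|\beta\|_p\le\varkappa$. So the hypothesis of Lemma 5.2 holds at level $j$. If the call is successful, then $\rho_j-\alpha_jf_{j-1}$ differs from $g-(\alpha_jI+T)f_{j-1}$ by at most $\alpha_j^s$ in the seminorm $|\cdot|_j$. Lemma 3.2(b) and (d) yield
$$|g-(\alpha_jI+T)f_j|_j\le\tfrac13E_j(f_{j-1})+\tfrac43\alpha_j^s\le6\varkappa\alpha_j^s.$$
One more use of Lemma 3.2(d) proves (5.2).

**Step 2 (From fine to coarse).** Apply Lemma 5.2 with $n=n_L$ to $f_0,\dots,f_L$, obtaining $\rho$. This call is successful if $\|\rho-P_L(g-Tf_L)\|\le\varepsilon$. In that case, (5.2) and Lemma 3.2(a),(d) show that $u=\rho-\alpha_Lf_L$ satisfies
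$$\sqrt{\alpha_L}\,|u|_L\le10\varkappa\varepsilon,$$
$$\|g-Tf_L-u\|\le\|(I-P_L)J_p^*(\beta-J_pf_L)\|+\varepsilon+\alpha_L\|f_L\|\le19\varkappa\varepsilon.$$
Let $h$ be the output of Lemma 5.3 for this $u$, and return $\tilde\beta=f_L+h$. By Markov's inequality, outside an event of conditional probability at most $\delta/4$,
$$\operatorname{err}(\tilde\beta)\le19\varkappa\varepsilon+\|u-Th\|\le C\varepsilon.$$

**Step 3 (Probability and budget).** Given success of the earlier calls, a call at level $j$ fails with probability at most $C\Gamma^{-1}(L-j+1)^{-2}$, where $C$ is the constant of Lemma 5.2. Choose $\Gamma$ so that these probabilities sum to at most $\delta/4$.

We have $\sum_jn_j\le C\varepsilon^{-2}$. As $s>0$, the points needed in Lemmas 3.1 and 5.3 also number at most $C\varepsilon^{-2}$. Moreover,
$$\varepsilon^{-2}S^2\ge\max\{\alpha_L^{-1-2s},\ \alpha_L^{-1-b},\ \alpha_L^{-2s-2b}\},$$
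so those two lemmas use at most $C\varepsilon^{-2}S^2$ evaluations.

Up to the first failure, the calls of Lemma 5.2 use at most $C\varepsilon^{-2}S^2$ evaluations on average. If they are about to exceed $4/\delta$ times this bound, we stop and return zero. This makes the budget deterministic and adds at most $\delta/4$ to the failure probability. The four exceptional probabilities sum to at most $\delta$. ∎

**Corollary 5.4.** If $b\ne\min\{\frac12,2s\}$, then for all $N,M,Q\ge1$,
$$e_\delta(N,M,Q)\asymp N^{-1/2}+M^{-1/2}+Q^{-1/(2\theta)}.$$
If $b=\min\{\frac12,2s\}$, the lower bound is the same, and the upper bound holds with last term $Q^{-1/2}\log(2Q)$.

*Proof.* The lower bound is Theorem 4.1. In the first case, summing geometric series gives
$$S^2\le C\max\{1,\alpha_L^{1-2b},\alpha_L^{2s-b}\},$$
that is, $\varepsilon^{-2}S^2\le C\varepsilon^{-2\theta}$. In the second case $S\le C(L+1)$. Apply Theorem 5.1 with the largest $L$ that $N$, $M$ and $Q$ allow. If there is no such $L$, return zero, whose error is at most $1$. ∎

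**Remark 5.5.** Since the examples of Theorem 4.1 satisfy (2.1), Corollary 5.4 remains true if (2.1) is added to the class, with any $0<r\le(1-b)/2$ and $\overline\varkappa\ge\sqrt5$. Once the effective dimension is bounded in this way, the condition on the kernel sections improves neither the accuracy nor the cost exponent.

For a comparison with [1], take $s=\frac18$ and $r=\frac14$, so that $b=\frac12$. Corollary 5.3 of [1] gives the error $n^{-5/14}$. With the subsample size taken from [1, Lemma 3.2], the underlying block of the Gram matrix has about $n^{9/7}$ entries. Here the error is $n^{-1/2}$, and the number of evaluations that is necessary and sufficient for it has order $n^{6/5}$.

## 6. Computational cost

Let $N=M=n\ge2$. Following [1], we now also count arithmetic operations. A kernel evaluation or a random number counts as one operation.

**Theorem 6.1.** Consider methods that guarantee the error $O(n^{-1/2})$ on $\mathcal M$ with probability at least $1-\delta$.

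(i) Every such method needs $\Omega(n^\theta)$ evaluations, and hence $\Omega(n^\theta)$ operations.

(ii) There is such a method with $O(n^\theta)$ evaluations if $b\ne\min\{\frac12,2s\}$, and with $O(n\log^2n)$ evaluations otherwise. In all cases $\theta<2$.

(iii) There is such a method with $O\big((n^\theta+n^{3b/(1+2s)})\log^5n\big)$ operations. This is optimal up to the logarithmic factor if $b\le\max\{\frac12,2s\}$. If $b<\min\{\frac12,2s\}$, then $O(n)$ operations suffice.

*Proof.* Parts (i) and (ii) follow from Theorems 4.1 and 5.1 with $\alpha_L\asymp n^{-1/(1+2s)}$.

For (iii), omit Step 2 in the proof of Lemma 3.1 and keep all surviving points. Then (3.1) still holds, with $|Z_j|\le C(j+1)\alpha_j^{-b}$. The error analysis does not use the sizes of the $Z_j$. In Lemmas 5.2 and 5.3, sum the weighted vectors $(K(x,z))_{z\in Z_k}$ over the points $x$ before applying $P_k$. The operations then fall into four groups.

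- By (5.1), each point in Lemma 5.2 needs at most $CS\sum_k(k+1)\sqrt{\gamma_k}\le C(L+1)S^2$ operations on average. This is $O(1)$ if $b<\min\{\frac12,2s\}$.
- The points in Lemma 5.3 need at most $C(L+1)\alpha_L^{-1-b}$ operations.
- There are $O((L+1)^2)$ linear systems of order at most $|Z_L|$. They need at most $C(L+1)^5\alpha_L^{-3b}$ operations.
- In Lemma 3.1, a test at level $k$ needs $O(1+|Z_k|^2)$ operations and is performed with probability at most $C\tau_k$. The expected total is at most $C(L+1)^4(\alpha_L^{-1}+\alpha_L^{-3b})$.

Expected costs are turned into fixed limits by stopping, as before. Finally, $b\le\max\{\frac12,2s\}$ implies $3b\le\max\{1+b,2s+2b\}$. If $b<\min\{\frac12,2s\}$, both $3b$ and $1+b$ are less than $1+2s$, so the last three groups cost $o(n)$. ∎

## 7. Conclusion

Under a power source condition and a power bound on the effective dimension, the weak-metric rate of [1] can be improved to $N^{-1/2}+M^{-1/2}$ and no further. For methods that return kernel expansions, the number of Gram matrix entries needed for this accuracy has the exponent (1.1) in the worst case over kernels. Two questions remain open: the exact logarithmic factor when $b=\min\{\frac12,2s\}$, and the optimal number of arithmetic operations when $b>\max\{\frac12,2s\}$.

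## Appendix. Proofs of the auxiliary statements

We use two published results.

**Proposition A.1** (from [16, Theorem 7.7.1]). Let $Y_1,\dots,Y_\nu$ be independent non-negative random operators of rank at most one on a separable Hilbert space. Suppose that $\|Y_i\|\le B$ and $G=\sum_i\mathbb EY_i\preceq I$. Then
$$\mathbb P\Big\{\Big\|\sum_iY_i-G\Big\|>\tfrac1{10}\Big\}\le8(1+\operatorname{tr}G)\,e^{-1/(500B)}.$$

In finite dimension this is the cited Bernstein inequality, applied to both signs with the variance bound $B(G+e\otimes e)$ for a unit vector $e$. For $B>1/250$ the assertion is trivial. The general case follows by compressing to an increasing sequence of finite-dimensional subspaces.

**Proposition A.2** (deterministic row selection, [15]). There is an absolute constant $C_*$ with the following property. Let finitely many vectors $a_i$ satisfy $\sum_ia_i\otimes a_i\preceq I$ and $\sum_i\|a_i\|^2\le k$, where $k\ge1$. Then one can compute weights $w_i\ge0$, at most $C_*k$ of them nonzero, with $\|\sum_i(w_i-1)a_i\otimes a_i\|\le\frac1{10}$.

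### Proof of Lemma 3.1

Put $\psi_k(x)=\alpha_k\langle K_x,(\alpha_kI+T)^{-1}K_x\rangle$, and define $\tilde\psi_k$ in the same way with $T_k$ in place of $T$. The functions $\psi_k$ are at most $1$ and do not increase with $k$. If (3.1) holds at level $k$, then
$$\int\psi_k\,dp=\alpha_k\mathcal N(\alpha_k)\le\varkappa\tau_k,\qquad\tfrac45\psi_k\le\tilde\psi_k\le\tfrac43\psi_k.\tag{A.1}$$
The value $\tilde\psi_k(x)$ can be computed from $K(x,x)$ and $K(x,z)$, $z\in Z_k$. Suppose that the levels below $j$ have been constructed successfully.

**Step 1 (Sampling).** Take $\nu_j=\lceil\Gamma_0(j+1)/\alpha_j\rceil$ fresh points, each with its own uniform variable $U$. Compute $\tilde\psi_0(x),\dots,\tilde\psi_{j-1}(x)$ in turn, and discard $x$ as soon as one of them is below $U$. The point survives with probability
$$\pi(x)=\min\{1,\tilde\psi_0(x),\dots,\tilde\psi_{j-1}(x)\}\ge\psi_j(x)/2.$$
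Let
$$\hat T=\frac1{\nu_j}\sum_{x\text{ survives}}\frac{K_x\otimes K_x}{\pi(x)},\qquad R=(\alpha_jI+T)^{-1/2}.$$
Since $\pi(x)=0$ only if $K_x=0$, we have $\mathbb E\hat T=T$. The summands of $R\hat TR$ have norm at most $B=2/(\alpha_j\nu_j)$, and $\operatorname{tr}RTR\le2^j$. By Proposition A.1,
$$\|R(\hat T-T)R\|\le\tfrac1{10}\tag{A.2}$$
except with probability $8(1+2^j)e^{-\Gamma_0(j+1)/1000}$.

The number of survivors is binomial with mean at most $3\varkappa\nu_j\tau_j$. By Chernoff's inequality it is at most $6\varkappa\nu_j\tau_j$, except with probability $e^{-\Gamma_0(j+1)}$. Choose $\Gamma_0=\Gamma_0(\delta)$ so that all these probabilities, summed over $j\ge0$, are at most $\delta/8$.

**Step 2 (Sparsification).** Request the Gram matrix of the survivors. It determines the inner products of the vectors
$$a_x=(\nu_j\pi(x))^{-1/2}(\alpha_jI+\hat T)^{-1/2}K_x.$$
They satisfy $\sum a_x\otimes a_x\preceq I$, and by (A.2),
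$$\sum\|a_x\|^2\le\tfrac{10}9B\cdot6\varkappa\nu_j\tau_j\le14\varkappa\alpha_j^{-b}.$$
Let $T_j$ be $\hat T$ with its terms multiplied by the weights of Proposition A.2. Form $Z_j$ by adding the points of nonzero weight to $Z_{j-1}$, where $Z_{-1}=\emptyset$. Then $|Z_j|\le C\alpha_j^{-b}$ and
$$\|R(T_j-T)R\|\le\tfrac1{10}+\tfrac{11}{100}<\tfrac14,$$
which is (3.1).

**Step 3 (Cost).** By (A.1), the value $\tilde\psi_k(x)$ is needed with probability at most $C\tau_k$. Stop the procedure if the number of survivors exceeds the bound of Step 1. The expected number of evaluations at level $j$ is then at most
$$C\nu_j\sum_{k\le j}\alpha_k^{1-2b}+C(\nu_j\tau_j)^2\le C(j+1)^2(\alpha_j^{-1}+\alpha_j^{-2b}).$$
Sum over $j$ and add the $|Z_L|^2$ entries of the final Gram matrix. Stopping at $8/\delta$ times the resulting bound adds at most $\delta/8$ to the failure probability. The number of points used is $\sum_j\nu_j\le C(L+1)\alpha_L^{-1}$. ∎

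### Proof of Lemma 3.2

(a) If $h\perp V_j$, then $T_jh=0$, and (3.1) gives $\|h\|_p^2\le\frac14(\|h\|_p^2+\alpha_j\|h\|^2)$. This proves the first claim. Also $I-P_j\preceq\alpha_j(\alpha_jI+T_j)^{-1}$, so $r_j\le\tilde\psi_j$, and (A.1) applies.

(b) The space $V_j$ is invariant under $T_j$, so $h\in V_j$. By (3.1),
$$\tfrac34\|h\|_j^2\le\langle u,h\rangle\le|u|_j\|h\|_j.$$
Moreover $u-(\alpha_jI+T)h=(T_j-T)h$, whose seminorm $|\cdot|_j$ is at most $\frac14\|h\|_j$.

(c) Put $h=v-P_{j-1}v\in V_j$. By (a), or by $\|T\|\le1$ if $j=0$, we have $\|h\|_j^2\le3\alpha_j\|h\|^2$. Hence
$$\|h\|^2=\langle v,h\rangle\le\sqrt{3\alpha_j}\,|v|_j\|h\|.$$
The second claim holds because $V_{j-1}\subset V_j$ and $\|\cdot\|_{j-1}\ge\|\cdot\|_j$.

(d) Let $f^*$ minimize $E_j$ on $V_j$. The normal equations give, for $f\in V_j$,
$$E_j(f)^2=E_j(f^*)^2+\|f-f^*\|_j^2,\qquad\|f-f^*\|_j=|g-(\alpha_jI+T)f|_j.$$
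It remains to bound $E_j(f^*)$. Truncate the expansion of $\beta$ to the eigenvalues of $J_pJ_p^*$ that are at least $\alpha_j$. By the source condition and $s\le\frac12$, this gives $\bar f\in\mathcal H_K$ with
$$\|\beta-\bar f\|_p\le\varkappa\alpha_j^s,\qquad\sqrt{\alpha_j}\,\|\bar f\|\le\varkappa\alpha_j^s.$$
By (a), $\|\beta-P_j\bar f\|_p\le2\varkappa\alpha_j^s$. Therefore $E_j(f^*)\le E_j(P_j\bar f)\le3\varkappa\alpha_j^s$. ∎

### Proof of Lemma 3.3

Put $\chi_k=\mathbf 1\{U\le\pi_k\}/\pi_k$, so that $\chi_0=1$. Then $\mathbb E\chi_k=1$ and $\mathbb E\chi_k\chi_l=1/\pi_{\min\{k,l\}}$. The increments $\chi_{k+1}-\chi_k$ are therefore centred and uncorrelated, with variances $1/\pi_{k+1}-1/\pi_k\le1/t_k$. Summation by parts gives
$$\hat Y-Y_j=\sum_{k<j}(\chi_{k+1}-\chi_k)(Y_j-Y_k),$$
and both assertions follow. ∎
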